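\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SZ}{\mathsf{S}_Z}
\newcommand{\SL}{\mathsf{S}_\Lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{Complete Certificates for Stochastic Differential Equations:
A Short Proof by Hitting-Time Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

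\begin{abstract}
We give a simpler, self-contained proof of a theorem of Bahari Kordabad,
Majumdar, Mamduhi and Soudjani on stochastic differential equations (SDEs)
with locally Lipschitz coefficients of linear growth. The theorem
characterizes almost-sure satisfaction of a specification, from a given
initial state, by a Streett certificate on a discrete-time chain. It covers
finite Boolean combinations of reachability and recurrence of closed sets,
and linear temporal logic (LTL) on a hysteretic label with closed disjoint
switching sets. The original completeness proof builds a variant from layers
of states and a drift from the probabilities of escaping these layers. It
then shrinks the supporting region and adapts the certificates to it. We
replace these steps by the choice of one slowly growing function $\alpha$ on
the nonnegative integers. The expectation of $\alpha$ at a hitting time is
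both the drift and the variant, and the supporting region is the set on which
such an expectation is finite. The proof gives the full theorem and shows in
addition that the drift and the variant can be taken equal.
\end{abstract}

\begin{IEEEkeywords}
Certificates, Hitting times, Linear temporal logic, Markov processes,
Stochastic differential equations, Verification.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{certificate} replaces a statement about the infinite
trajectories of a stochastic system by inequalities about single transitions.
A class of certificates is sound if the inequalities imply the statement, and
complete if they can be met whenever the statement is true. Completeness is
usually the harder half, because the functions in the inequalities must be
produced from the bare fact that an event has probability one. This paper
gives a short way of producing them.

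In discrete time, McIver \emph{et al.}~\cite{mciver} certify almost-sure
termination by one supermartingale that also decreases with positive
probability. Kenyon-Roberts and Ong~\cite{kenyon} ask instead for an expected
decrease that depends on the current value. For programs with discrete
choices, Majumdar and Sathiyanarayana~\cite{majumdar} prove completeness of
the rule of~\cite{mciver} and of a rule with a separate drift and variant.
Their drift is a series of escape probabilities, following Mertens
\emph{et al.}~\cite{mertens}. Labbadi \emph{et al.}~\cite{labbadi} extend the
two-function rule to general state spaces, using petite sets and Egorov's
theorem. For Streett conditions, Kura and Unno~\cite{kura} give complete
certificates whose values are distributions, and Abate
\emph{et al.}~\cite{abate} give a reduction to safety and reachability.

In continuous time, drift and variant certificates for reaching a bounded
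open set appear in~\cite{kordabad}. Bahari Kordabad, Majumdar, Mamduhi and
Soudjani~\cite{source} treat temporal specifications of stochastic
differential equations (SDEs). They attach one chain to requirements on
visits to closed sets, and another to linear temporal logic (LTL) on a
hysteretic label. Their main result~\cite[Thm.~6]{source} is that Streett
certificates on these chains are sound and, for each initial state, complete.
Their proof is the only one we know.

Most of the work in that proof goes into completeness. The states that reach
a target almost surely are sorted into recursively defined layers, and the
layer index is the variant. The drift is a series of probabilities of
escaping the layers, shown to converge almost everywhere. The resulting
certificates hold only on invariant subsets. The supporting region obtained
from~\cite{abate} is therefore intersected with these subsets. This changes
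the targets, and a further lemma carries the certificates over to the new
targets.

We measure progress by the time that remains, with no layering of the state
space. An almost surely finite hitting time $\sigma_C$ may have infinite
mean. For a fixed initial distribution, however, $\alpha(\sigma_C)$ has
finite mean if $\alpha$ increases to infinity slowly enough. Consider
\begin{equation*}
  V(s)=\E_s[\alpha(\sigma_C)].
\end{equation*}
A transition from outside $C$ lowers the remaining time by exactly one, so
$V$ is a drift. Markov's inequality makes the expected decrease uniform on
sublevel sets of $V$, so $V$ is also a variant. Finally, $V$ can only
decrease when $C$ grows. We can thus choose $\alpha$ first, read off the
supporting region, and define each certificate directly for its final target.

Several ingredients are known. The chains, the certificate conditions and the
use of a discounted occupation measure are from~\cite{source}. The threshold
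$1/2$ on the probability of another request, and its analysis by the zero-one
law, are from~\cite{abate}. Mean hitting times are the classical solutions of
Foster's drift condition~\cite[Ch.~11]{meyn}, and other moments are tied to
drift conditions in subgeometric ergodicity~\cite{douc}. The closest
precedent for our $V$ is the converse Lyapunov theorem of Subbaraman and
Teel~\cite{subbaraman} for recurrence under regularity assumptions. As we
recall their construction, it also applies a slowly growing function to a
hitting time, and we do not claim that device as new. Our choice of $\alpha$
applies the sparse summation of~\cite{mertens} to tails of a hitting time.
The passage from an expected decrease to a probable one is
in~\cite[Lemma~F.2]{mciver} for a constant decrease.

This paper contributes the following.
\begin{itemize}
  \item A completeness proof in which one moment of a hitting time supplies
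  the drift, the variant and the supporting region.
  \item A proof of all three parts of~\cite[Thm.~6]{source}, under the same
  assumptions, that cites only standard facts on SDEs, the translation of LTL
  into automata, and L\'evy's zero-one law. The soundness argument and the
  reductions to discrete time are condensed forms of those
  in~\cite{source,abate}, and are proved here in full.
  \item The additional conclusion that the drift can be taken equal to the
  variant, with the same progress functions for all Streett pairs.
\end{itemize}
Table~\ref{tab:overview} compares the two proofs.

Section~\ref{sec:preliminaries} fixes the setting.
Sections~\ref{sec:recurrence} and~\ref{sec:ltl} describe the two chains.
Section~\ref{sec:certificates} states the certificate theorems,
Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusion} concludes. The proofs are collected in the
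Appendix.

\begin{table}[t]
\caption{The Two Proofs Compared}
\label{tab:overview}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{1.5cm}p{3.5cm}p{2.8cm}@{}}
\hline
 & Proof in~\cite{source} & This paper\\
\hline
Variant & Index of recursive layers & $\E_s[\alpha(\sigma_C)]$\\
Drift & Series of escape probabilities & The same function\\
Region $I$ & Winning region, cut by one invariant set per pair
  & $\{s:\E_s[\alpha(T)]<\infty\}$, $T$ a sum of hitting times\\
Certificates & Built, then transferred to larger targets & Built once\\
Cited from~\cite{abate} & Thms.~2.8, 3.7, 4.1 and Lemmas~3.9, 3.13
  & No result is assumed\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}
\label{sec:preliminaries}

We keep the notation of~\cite{source} and state the standard results that the
proofs use.

\subsection{Stochastic System Model}
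\label{subsec:model}

Let $\N=\{0,1,\dots\}$ and $\inf\varnothing=\infty$. Let $W$ be an
$m$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying
the usual conditions. We consider the equation in $\R^n$
\begin{equation}
  \dd X_t=f(X_t)\,\dd t+g(X_t)\,\dd W_t,\qquad X_0=x.
  \label{eq:sde}
\end{equation}

\begin{assumption}[Coefficients]
\label{ass:sde}
The maps $f$ and $g$ are locally Lipschitz and grow at most linearly.
\end{assumption}

Under this assumption, \eqref{eq:sde} has a unique strong solution, defined
for all $t\ge0$, with continuous paths and the strong Markov
property~\cite[Ch.~5]{karatzas},~\cite{klebaner}. That is, for every bounded
Borel function $b$ on the space of continuous paths, $x\mapsto\E_x[b(X)]$ is
Borel, and for every stopping time $\Theta$,
\begin{equation}
  \E_x\bigl[b(X_{\Theta+\cdot})\mid\mathcal F_\Theta\bigr]
  =\E_{X_\Theta}[b(X)]\quad\text{on }\{\Theta<\infty\}.
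  \label{eq:markov}
\end{equation}
For a closed set $A$, let $\sigma_A=\inf\{t\ge0:X_t\in A\}$. This infimum is
attained when finite, and both $\sigma_A$ and the point $X_{\sigma_A}$ are
Borel functions of the path. The first visit to $A$ at or after a stopping
time is again a stopping time.

A \emph{chain} is a time-homogeneous Markov process $(Y_k)_{k\in\N}$ on a
standard Borel space $\mathsf S$. Its kernel is $K$, and
$(Kb)(s)=\E_s[b(Y_1)]$. Its law from a state $s$ is $\Pr_s$, and
$\Pr_\mu=\int\Pr_s\,\mu(\dd s)$. The expectation under $\Pr_s$ of a
nonnegative measurable function of the path is Borel in $s$, so all sets and
functions constructed below are Borel. For a Borel set
$A\subseteq\mathsf S$, let
\begin{equation*}
  \sigma_A=\inf\{k\ge0:Y_k\in A\},\qquad p_A(s)=\Pr_s(\sigma_A<\infty).
\end{equation*}
The events $\Inf_A$ and $\Fin_A$ say that $A$ is visited infinitely and
finitely often. Borel \emph{Streett pairs} $(E_i,F_i)$, $i=1,\dots,\ell$,
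define the event $\Str=\bigcap_i(\Fin_{E_i}\cup\Inf_{F_i})$.

L\'evy's zero-one law~\cite[Thm.~4.6.9]{durrett} states that
$\Pr_\mu(\mathcal E\mid Y_0,\dots,Y_k)\to\one_{\mathcal E}$ almost surely for
every event $\mathcal E$ of the path of $Y$.

\subsection{Temporal Specifications}
\label{subsec:specifications}

Let $G_1,\dots,G_N\subseteq\R^n$ be closed. The event $\Inf(G_j)$ says that
$\{t:X_t\in G_j\}$ is unbounded, and $\Fin(G_j)$ is its complement. A
\emph{visit requirement} $\Psi$ is a finite Boolean combination of the events
$\{\sigma_{G_j}<\infty\}$ and $\Inf(G_j)$. It is an \emph{Emerson--Lei
condition} if it uses only the latter. We write $X\models\Psi$ when it holds.

LTL formulas over a finite set $\AP$ of propositions, with the \emph{next}
operator allowed, are read on infinite words over $\Sigma=2^{\AP}$. A signal
$\Lambda:\R_{\ge0}\to\Sigma$ is \emph{finitely variable} if it is
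right-continuous and changes finitely often in bounded time. Its trace
$\tr(\Lambda)$ lists the initial letter and the letter after each change. If
the changes stop, the final letter is repeated forever.

Every LTL formula is recognized by a deterministic parity
automaton~\cite{vardi,piterman}. This has a finite state set $Q$, an initial
state $q_{\rm in}$, a transition map $\Delta$ and priorities
$\kappa:Q\to\{0,\dots,\bar\kappa\}$. It accepts when the least priority that
recurs is even. Equivalently, every odd priority that recurs is accompanied
by a smaller even one that recurs. This is the Streett condition whose pairs,
for $1\le i\le\lceil\bar\kappa/2\rceil$, are
\begin{equation}
  E_i^Q=\{\kappa=2i-1\},\quad
  F_i^Q=\{\kappa<2i-1,\ \kappa\text{ even}\}.
  \label{eq:parity}
\end{equation}

Suppose that a Borel map $\lambda$ gives a letter to each state of a chain
$Y$. The \emph{product} of $Y$ with the automaton is $(Y_k,q_k)$, where
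$q_0=\Delta(q_{\rm in},\lambda(Y_0))$ and
$q_{k+1}=\Delta(q_k,\lambda(Y_{k+1}))$. Since $q_k$ is a function of
$Y_0,\dots,Y_k$, the product is a chain. From $(s,q)$, it draws $s'$ from
$K(s,\cdot)$ and moves to $(s',\Delta(q,\lambda(s')))$. We give it the pairs
$(\mathsf S\times E_i^Q,\mathsf S\times F_i^Q)$. The run of the automaton is
$q_{\rm in},q_0,q_1,\dots$, so the Streett event of the product is
\begin{equation}
  \Str=\{\lambda(Y_0)\lambda(Y_1)\cdots\text{ is accepted}\}.
  \label{eq:product}
\end{equation}

\subsection{Almost-Sure Verification Problem}

The problem solved in~\cite{source} is the following.

\begin{problem}[Almost-Sure Verification]
\label{prob:verification}
Fix an initial state of~\eqref{eq:sde} and either a visit requirement or an
LTL formula, the latter read on the label of Section~\ref{sec:ltl}. Find a
chain and one-step inequalities on it that can be met exactly when the
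specification has probability one.
\end{problem}

\section{Recurrence and Fairness Specifications}
\label{sec:recurrence}

Visit requirements are handled by the interval-hit process of~\cite{source}.
Fix $\delta>0$ and $\chi_0\in\{0,1\}^N$. For $k\ge1$, let the $j$th bit of
$\chi_k\in\{0,1\}^N$ be one exactly when $X$ meets $G_j$ during
$[(k-1)\delta,k\delta]$. Put $Z_k=(X_{k\delta},\chi_k)$, with state space
$\SZ=\R^n\times\{0,1\}^N$, and
$\widetilde G_j=\{(y,\eta)\in\SZ:\eta_j=1\}$.

\begin{lemma}[Interval-Hit Process]
\label{lem:Z}
Under Assumption~\ref{ass:sde}, $Z$ is a chain with kernel
$K_Z((y,\eta),\cdot)=\Pr_y((X_\delta,\chi_1)\in\cdot)$. For every $j$,
$\Inf(G_j)=\Inf_{\widetilde G_j}$. If $\chi_0=\mathbf 0$, then also
$\{\sigma_{G_j}<\infty\}=\{\sigma_{\widetilde G_j}<\infty\}$.
\end{lemma}

Suppose that an Emerson--Lei condition is in conjunctive normal form with at
most one $\Fin$ literal in each clause. We assign a pair on $\SZ$ to each
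clause by
\begin{equation}
  \Fin(G_{j_0})\vee\bigvee_{j\in M}\Inf(G_j)\ \longmapsto\
  \Bigl(\widetilde G_{j_0},\ \bigcup_{j\in M}\widetilde G_j\Bigr),
  \label{eq:clause}
\end{equation}
with $\SZ$ in place of $\widetilde G_{j_0}$ if the clause has no $\Fin$
literal.

For an arbitrary visit requirement $\Psi$, replace $\{\sigma_{G_j}<\infty\}$
by ``eventually $\eta_j=1$'' and $\Inf(G_j)$ by ``always eventually
$\eta_j=1$''. The result is an LTL formula over the alphabet $\{0,1\}^N$, and
we call its automaton $\mathcal A_\Psi$. The letter of a state
$(y,\eta)\in\SZ$ is $\eta$.

\section{Linear Temporal Logic Specifications}
\label{sec:ltl}

LTL is handled by the hysteretic label and the event-indexed process
of~\cite{source}. Each proposition $a$ has a set $A_a^1\subseteq\R^n$ that
turns it on and a set $A_a^0\subseteq\R^n$ that turns it off.

\begin{assumption}[Switching Sets]
\label{ass:switching}
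All the sets $A_a^1$ and $A_a^0$ are closed, and
$A_a^1\cap A_a^0=\varnothing$ for each $a\in\AP$.
\end{assumption}

For a letter $h\in\Sigma$ and a point $y\in\R^n$, let
\begin{align*}
  B_h&=\textstyle\bigcup_{a\notin h}A_a^1\cup\bigcup_{a\in h}A_a^0,\\
  \Gamma(h,y)&=\{a\in h:y\notin A_a^0\}\cup\{a\notin h:y\in A_a^1\}.
\end{align*}
The letter $h$ is \emph{consistent} with $y$ if $y\notin B_h$. Given $h$
consistent with $x$, put $\Theta_0=0$, $h_0=h$ and
\begin{align*}
  \Theta_{k+1}&=\inf\{t>\Theta_k:X_t\in B_{h_k}\},\\
  h_{k+1}&=
  \begin{cases}
    \Gamma(h_k,X_{\Theta_{k+1}}),&\Theta_{k+1}<\infty,\\
    h_k,&\Theta_{k+1}=\infty.
  \end{cases}
\end{align*}
The label is $\Lambda_t=h_k$ for $t\in[\Theta_k,\Theta_{k+1})$, and
$\Pr_{(x,h)}$ is the law of $(X,\Lambda)$.

The space $\SL$ consists of the consistent pairs $(y,h)$ and one additional
state $\partial_h$ for each $h\in\Sigma$. The letter of $(y,h)$ and of
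$\partial_h$ is $h$. Put $S_k=(X_{\Theta_k},h_k)$ if $\Theta_k<\infty$, and
$S_k=\partial_{h_k}$ otherwise. Let $K_\Lambda((y,h),\cdot)$ be the law of
$S_1$ under $\Pr_{(y,h)}$, and let
$K_\Lambda(\partial_h,\{\partial_h\})=1$.

\begin{lemma}[Event-Indexed Process]
\label{lem:S}
Under Assumptions~\ref{ass:sde} and~\ref{ass:switching}, on every continuous
trajectory $\Lambda$ is defined for all $t\ge0$, is finitely variable, and
has trace $h_0h_1h_2\cdots$. The process $S$ is a chain on $\SL$ with kernel
$K_\Lambda$.
\end{lemma}

\section{Complete Certificates for Temporal Specifications}
\label{sec:certificates}

Until Section~\ref{subsec:main}, $Y$ is an arbitrary chain. We use three
classical facts, which we prove for completeness. The third
is~\cite[Lemma~3.2]{abate}, with hitting times in place of return times.

\begin{lemma}[Hitting Probabilities]
\label{lem:hitting}
Let $A\subseteq\mathsf S$ be Borel.
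\begin{enumerate}
  \item[(a)] $p_A=1$ on $A$, and $p_A=Kp_A$ on $A^c$.
  \item[(b)] If $V:\mathsf S\to\R_{\ge0}$ is Borel and $KV\le V$ on $A^c$,
  then $\E_s[V(Y_{k\wedge\sigma_A})]\le V(s)$ for all $s$ and $k$. If
  moreover $V\ge1$ on $A$, then $p_A\le V$.
  \item[(c)] For every initial distribution, $p_A(Y_k)\to\one_{\Inf_A}$
  almost surely.
\end{enumerate}
\end{lemma}

\subsection{Reachability Certificates}
\label{subsec:reachability}

\begin{definition}[Reachability Certificate]
\label{def:reachability}
A reachability certificate for a Borel set $C$ consists of Borel functions
$V,U:\mathsf S\to\R_{\ge0}$, called the drift and the variant, and functions
$H:\R_{\ge0}\to\R_{\ge0}$, $d:\R_{\ge0}\to\R_{>0}$ and
$\epsilon:\R_{\ge0}\to(0,1]$. For all $s\in\mathsf S$ and $r\ge0$, they must
satisfy:
\begin{enumerate}
  \item[(R1)] $V(s)=0$ exactly when $s\in C$.
  \item[(R2)] If $s\notin C$, then $(KV)(s)\le V(s)$.
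  \item[(R3)] If $V(s)\le r$, then $U(s)\le H(r)$.
  \item[(R4)] $U(s)=0$ exactly when $s\in C$.
  \item[(R5)] If $s\notin C$ and $U(s)\le r$, then
  \begin{equation*}
    \Pr_s\bigl(U(Y_1)\le U(s)-d(r)\bigr)\ge\epsilon(r).
  \end{equation*}
\end{enumerate}
\end{definition}

A \emph{gauge} is a strictly increasing, unbounded function
$\alpha:\N\to\R_{\ge0}$ with $\alpha(0)=0$. We set $\alpha(\infty)=\infty$
and associate with $\alpha$ the functions
\begin{equation}
  \begin{aligned}
  d(r)&=\tfrac14\min\{\alpha(k+1)-\alpha(k):\alpha(k)\le2r\},\\
  \epsilon(r)&=\frac{d(r)}{r+d(r)},\qquad H(r)=r.
  \end{aligned}
  \label{eq:progress}
\end{equation}
The minimum runs over a finite set that contains $k=0$. Hence $d$ and
$\epsilon$ are positive and nonincreasing, and $\epsilon\le1$.

\begin{theorem}[Reachability Certificates from Moments]
\label{thm:reachability}
Let $C\subseteq\mathsf S$ be Borel.
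\begin{enumerate}
  \item[(a)] If $C$ has a reachability certificate, then $p_C=1$ on
  $\mathsf S$.
  \item[(b)] Let $\alpha$ be a gauge such that $V(s)=\E_s[\alpha(\sigma_C)]$
  is finite for every $s$. Then $V$, $U=V$ and the
  functions~\eqref{eq:progress} form a reachability certificate for $C$.
\end{enumerate}
\end{theorem}

We call the certificate in (b) the \emph{moment certificate} with gauge
$\alpha$. It has the one-function form of the rule of~\cite{mciver}.

\subsection{Streett Certificates}
\label{subsec:streett}

\begin{definition}[Streett Certificate]
\label{def:streett}
Given Borel pairs $(E_i,F_i)$, $i=1,\dots,\ell$, a Streett certificate is a
choice of Borel sets $I$ and $J_i\subseteq I\setminus E_i$, Borel functions
$V_0,\dots,V_\ell:\mathsf S\to\R_{\ge0}$, numbers $\gamma_i\in(0,1]$ and
tuples $\mathcal R_i$ such that, for $i=1,\dots,\ell$:
\begin{enumerate}
  \item[(S1)] $KV_0\le V_0$ on $I$, and $V_0\ge1$ on $I^c$.
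  \item[(S2)] $KV_i\le V_i$ on $E_i^c$, $V_i\ge1$ on $E_i$, and
  $V_i\le1-\gamma_i$ on $J_i$.
  \item[(S3)] $\mathcal R_i$ is a reachability certificate for
  $C_i=F_i\cup J_i\cup I^c$.
\end{enumerate}
\end{definition}

These are exactly the certificates of~\cite[Def.~2]{source}. There,
$\mathcal R_i$ also carries an invariant set $\Inv_i$ on which (R1)--(R5) are
imposed. That set must contain both $I$ and $C_i\supseteq I^c$. It therefore
equals $\mathsf S$, as~\cite{source} observes, and we omit it.

\begin{theorem}[Soundness and Completeness for Chains]
\label{thm:streett}
Fix Borel Streett pairs and an initial distribution $\mu$.
\begin{enumerate}
  \item[(a)] Every Streett certificate gives
  $\Pr_\mu(\Str)\ge1-\int V_0\,\dd\mu$.
  \item[(b)] If $\Pr_\mu(\Str)=1$, then some Streett certificate has
  $\int V_0\,\dd\mu=0$. Its tuples $\mathcal R_1,\dots,\mathcal R_\ell$ can be
  taken to be moment certificates with a common gauge.
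\end{enumerate}
\end{theorem}

\subsection{Certificates for SDE Specifications}
\label{subsec:main}

The next theorem solves Problem~\ref{prob:verification}. Parts (a)--(c) give
\cite[Thm.~6]{source}, and the final sentence is additional.

\begin{theorem}[Soundness and Completeness for SDEs]
\label{thm:main}
Let Assumption~\ref{ass:sde} hold, and fix $x\in\R^n$ and $\delta>0$.
\begin{enumerate}
  \item[(a)] Let $\Psi$ be an Emerson--Lei condition in conjunctive normal
  form with at most one $\Fin$ literal in each clause. Then
  $\Pr_x(X\models\Psi)=1$ if and only if, for some (equivalently, every)
  $\chi_0$, the chain $Z$ with the pairs~\eqref{eq:clause} has a Streett
  certificate with $V_0(x,\chi_0)=0$.
  \item[(b)] Let $\Psi$ be any visit requirement. Then
  $\Pr_x(X\models\Psi)=1$ if and only if the product of $Z$ with
  $\mathcal A_\Psi$ has a Streett certificate with
  $V_0((x,\mathbf 0),\Delta(q_{\rm in},\mathbf 0))=0$.
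  \item[(c)] Let Assumption~\ref{ass:switching} hold, let $h$ be consistent
  with $x$, and let $\varphi$ be any LTL formula. Then
  $\Pr_{(x,h)}(\tr(\Lambda)\models\varphi)=1$ if and only if the product of
  $S$ with the automaton of $\varphi$ has a Streett certificate with
  $V_0((x,h),\Delta(q_{\rm in},h))=0$.
\end{enumerate}
All three equivalences remain true if the $\mathcal R_i$ are required to be
moment certificates with a common gauge.
\end{theorem}

\section{Example}
\label{sec:example}

The following example shows why the gauge is needed. Let $X$ be a
one-dimensional Brownian motion, and take $G_1=\{0\}$, $\delta=1$ and
$\Psi=\Inf(G_1)$. The only pair is $(\SZ,C)$ with $C=\widetilde G_1$. From
the state $(x,0)$, the hitting times of $X$ and $Z$ satisfy
$\sigma_{G_1}\le\sigma_C\le1+\sigma_{G_1}$. By the reflection principle,
$\sigma_{G_1}$ is distributed as $x^2/\xi^2$ with $\xi$ standard normal.
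Thus the mean of $\sigma_C$ is infinite for $x\ne0$, and $\alpha(k)=k$ fails.
The gauge $\alpha(k)=k^{1/4}$ gives
\begin{equation*}
  V(x,0)\le1+\lvert x\rvert^{1/2}\,
  \E\bigl[\lvert\xi\rvert^{-1/2}\bigr]<\infty,\qquad V(x,1)=0.
\end{equation*}
Its moment certificate, together with $I=\SZ$, $J_1=\varnothing$, $V_0=0$,
$V_1=1$ and $\gamma_1=1/2$, is a Streett certificate.

\section{Conclusion}
\label{sec:conclusion}

Completeness of the certificates of~\cite{source} rests on two facts. The
zero-one law turns almost-sure Streett acceptance into almost-sure finiteness
of hitting times, and every finite random time has a finite moment for some
gauge. That moment then provides the drift, the variant and the supporting
region. As in~\cite{source}, the certificate may depend on the initial state
and is only guaranteed to be Borel, so the proof gives no synthesis
algorithm. The descriptions of the kernels by partial differential equations
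in~\cite{source} are separate results. They play no part in
Theorem~\ref{thm:main} and are not reproved here.

\appendix

The appendix proves every lemma and theorem above. The new argument consists
of the proofs of Theorem~\ref{thm:reachability}(b) and
Theorem~\ref{thm:streett}(b).

\subsection{Proofs of Section~\ref{sec:recurrence}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:Z}]
The $j$th bit of $\chi_1$ is $\one_{\{\sigma_{G_j}\le\delta\}}$, so $Z_1$ is
a Borel function of the path $X$. The state $Z_{k+1}$ is the same function of
$X_{k\delta+\cdot}$, and $Z_0,\dots,Z_k$ are
$\mathcal F_{k\delta}$-measurable. Hence~\eqref{eq:markov} with
$\Theta=k\delta$ gives the first claim. A subset of $\R_{\ge0}$ is nonempty
exactly when it meets one of the intervals $[(k-1)\delta,k\delta]$, $k\ge1$,
and unbounded exactly when it meets infinitely many. Applying this to
$\{t:X_t\in G_j\}$ gives the two identities.
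\end{IEEEproof}

\subsection{Proofs of Section~\ref{sec:ltl}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:S}]
By definition, $\Gamma(h,y)\ne h$ for $y\in B_h$. By disjointness,
$\Gamma(h,y)$ contains $a$ if $y\in A_a^1$ and omits $a$ if $y\in A_a^0$, so
it is consistent with $y$. Thus $X_{\Theta_k}\notin B_{h_k}$ whenever
$\Theta_k<\infty$, and $\Theta_{k+1}$ is the first visit to the closed set
$B_{h_k}$ at or after $\Theta_k$. If $\Theta_{k+1}<\infty$, then
$X_{\Theta_{k+1}}\in B_{h_k}$, which gives $\Theta_{k+1}>\Theta_k$ and
$h_{k+1}\ne h_k$.

Suppose that $\Theta_k\uparrow t<\infty$. Since $\AP$ is finite, some
proposition $a$ is turned on infinitely often and off infinitely often. The
sequence $X_{\Theta_k}$ converges to $X_t$ and has a subsequence in each of
the closed sets $A_a^1$ and $A_a^0$. Then $X_t\in A_a^1\cap A_a^0$, which is
impossible. Hence $\Theta_k\to\infty$. So $\Lambda$ is finitely variable on
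$\R_{\ge0}$ and changes exactly at the finite $\Theta_k$ with $k\ge1$. Its
trace is $h_0h_1\cdots$, since $h_k$ is constant once the changes stop.

By induction, $\Theta_k$ is a stopping time and $S_k$ is
$\mathcal F_{\Theta_k}$-measurable. Indeed, on each of the finitely many
events $\{\Theta_k<\infty,\ h_k=h'\}\in\mathcal F_{\Theta_k}$, the time
$\Theta_{k+1}$ is the next visit to the fixed closed set $B_{h'}$. On this
event, $S_{k+1}$ is obtained from $X_{\Theta_k+\cdot}$ by the Borel map that
produces $S_1$ from $X$ when the initial letter is $h'$.
By~\eqref{eq:markov}, its conditional law given $\mathcal F_{\Theta_k}$ is
$K_\Lambda(S_k,\cdot)$. The same holds on $\{\Theta_k=\infty\}$, where
$S_{k+1}=S_k=\partial_{h_k}$.
\end{IEEEproof}

\subsection{Proofs of Section~\ref{sec:certificates}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hitting}]
(a) On $A$ we have $\sigma_A=0$. On $A^c$, condition on $Y_1$.

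(b) The stopped chain moves from time $k$ to time $k+1$ only on
$\{\sigma_A>k\}$, and there $(KV)(Y_k)\le V(Y_k)$. Hence
$\E_s[V(Y_{k\wedge\sigma_A})]$ is nonincreasing in $k$. If $V\ge1$ on $A$,
this expectation is at least $\Pr_s(\sigma_A\le k)$, and we let
$k\to\infty$.

(c) Let $\mathcal E_k$ be the event that $A$ is visited at or after time $k$.
Then $p_A(Y_k)=\Pr_\mu(\mathcal E_k\mid Y_0,\dots,Y_k)$, and
$\Inf_A\subseteq\mathcal E_k\subseteq\mathcal E_j$ for $k\ge j$. L\'evy's
zero-one law, applied to $\Inf_A$ and to $\mathcal E_j$, gives almost surely
\begin{equation*}
  \one_{\Inf_A}\le\liminf_kp_A(Y_k)\le\limsup_kp_A(Y_k)
  \le\one_{\mathcal E_j}.
\end{equation*}
Finally, $\mathcal E_j$ decreases to $\Inf_A$ as $j\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reachability}(a)]
Fix $r\ge0$ and put $\rho=H(r)$. We show by induction on $j$ that
\begin{equation*}
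  U(s)\le\min\{\rho,\,j\,d(\rho)\}\ \Longrightarrow\
  p_C(s)\ge\epsilon(\rho)^j.
\end{equation*}
The conclusion is trivial for $s\in C$, which covers $j=0$ by (R4). Let
$s\notin C$ satisfy the premise for $j+1$. By (R5), $Y_1$ satisfies the
premise for $j$ with probability at least $\epsilon(\rho)$. Hence
$p_C(s)=(Kp_C)(s)\ge\epsilon(\rho)^{j+1}$.

Taking $j\ge\rho/d(\rho)$ and using (R3), we see that $p_C$ is bounded away
from zero on $\{V\le r\}$, for every $r$. On $\{\sigma_C=\infty\}$,
Lemma~\ref{lem:hitting}(c) gives $p_C(Y_k)\to0$, and therefore
$V(Y_k)\to\infty$, almost surely. But (R2) and Lemma~\ref{lem:hitting}(b)
give
\begin{equation*}
  \E_s\bigl[V(Y_k)\one_{\{\sigma_C=\infty\}}\bigr]\le V(s)<\infty
\end{equation*}
for all $k$. By Fatou's lemma, $\Pr_s(\sigma_C=\infty)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reachability}(b)]
We have $V=0$ on $C$ and $V\ge\alpha(1)>0$ on $C^c$. This gives (R1) and
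(R4), and (R3) is trivial. Let $s\notin C$ and $r\ge V(s)$, so that $r>0$.
Under $\Pr_s$, $1\le\sigma_C<\infty$ almost surely, and the path
$Y_1,Y_2,\dots$ hits $C$ after $\sigma_C-1$ steps. By the Markov property,
\begin{equation*}
  \E_s[V(s)-V(Y_1)]=\E_s[\alpha(\sigma_C)-\alpha(\sigma_C-1)].
\end{equation*}
The integrand on the right is nonnegative. It is at least $4d(r)$ on the
event $\{\alpha(\sigma_C)\le2r\}$, which has probability at least $1/2$ by
Markov's inequality. Hence
\begin{equation}
  \E_s[V(s)-V(Y_1)]\ge2d(r),
  \label{eq:decrease}
\end{equation}
which implies (R2). Let $\theta$ be the probability that
$V(s)-V(Y_1)\ge d(r)$. This difference never exceeds $r$, so the left side
of~\eqref{eq:decrease} is at most $r\theta+d(r)$. Thus
$\theta\ge d(r)/r\ge\epsilon(r)$, which is (R5).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:streett}(a)]
By Lemma~\ref{lem:hitting}(b), $p_{I^c}\le V_0$ on $\mathsf S$ and
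$p_{E_i}\le1-\gamma_i$ on $J_i$. By Theorem~\ref{thm:reachability}(a),
$p_{C_i}=1$ on $\mathsf S$. Lemma~\ref{lem:hitting}(c) now has two
consequences, each valid almost surely for all $i$. First,
$C_i=F_i\cup J_i\cup I^c$ is visited infinitely often. Second, if $E_i$ is
visited infinitely often, then $p_{E_i}(Y_k)\to1$, so $J_i$ is visited
finitely often. Therefore almost every path that stays in $I$ belongs to
$\Str$, and
\begin{equation*}
  \Pr_\mu(\Str)\ge1-\int p_{I^c}\,\dd\mu\ge1-\int V_0\,\dd\mu.
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:streett}(b)]
\emph{A finite time.} Let
\begin{gather*}
  D_i=F_i\cup\{p_{E_i}\le1/2\},\qquad
  T=\sum_{i=1}^{\ell}\sigma_{D_i},\\
  \nu=\sum_{k\ge0}2^{-k-1}\,\Pr_\mu(Y_k\in\cdot\,).
\end{gather*}
Under $\Pr_\mu$, almost every path lies in $\Inf_{F_i}$ or in $\Fin_{E_i}$.
In the second case $p_{E_i}(Y_k)\to0$ by Lemma~\ref{lem:hitting}(c). In both
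cases $D_i$ is visited infinitely often, and hence after every time $k$. By
the Markov property at each $k$, $\Pr_\nu(T<\infty)=1$.

\emph{Gauge.} Choose integers $0\le k_1<k_2<\cdots$ with
$\Pr_\nu(T>k_j)\le2^{-j}$, and put
\begin{equation*}
  \alpha(k)=1-2^{-k}+\#\{j\ge1:k_j<k\}.
\end{equation*}
This is a gauge, and
$\E_\nu[\alpha(T)]\le1+\sum_{j\ge1}\Pr_\nu(T>k_j)\le2$.

\emph{Certificate.} Define
\begin{gather*}
  I=\{s:\E_s[\alpha(T)]<\infty\},\qquad
  J_i=I\cap\{p_{E_i}\le1/2\},\\
  V_0=p_{I^c},\qquad V_i=p_{E_i},\qquad\gamma_i=1/2.
\end{gather*}
Lemma~\ref{lem:hitting}(a) gives $J_i\subseteq I\setminus E_i$, (S1) and
(S2). The target of (S3) is $C_i=D_i\cup I^c$. The function
$\E_s[\alpha(\sigma_{C_i})]$ is zero on $I^c$, and it is finite on $I$
because $\sigma_{C_i}\le T$. So Theorem~\ref{thm:reachability}(b) gives (S3)
with the gauge $\alpha$. Finally, $\E_\nu[\alpha(T)]<\infty$ forces
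$\nu(I^c)=0$. Hence $\Pr_\mu(Y_k\notin I)=0$ for every $k$, and
$\int V_0\,\dd\mu=\Pr_\mu(\sigma_{I^c}<\infty)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
In each part, let $s_0$ be the state at which $V_0$ is required to vanish. On
every trajectory, the specification holds exactly when the stated chain,
started at $s_0$, satisfies its Streett condition. In (a), this follows from
Lemma~\ref{lem:Z} and~\eqref{eq:clause}, since
$\Inf_{A\cup B}=\Inf_A\cup\Inf_B$; the value of $\chi_0$ is irrelevant. In
(b), it follows from Lemma~\ref{lem:Z} and~\eqref{eq:product}. In (c), it
follows from Lemma~\ref{lem:S} and~\eqref{eq:product}.
Theorem~\ref{thm:streett}, with $\mu$ the point mass at $s_0$, now gives both
directions of each equivalence and the final assertion.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{mciver}
A.~McIver, C.~Morgan, B.~L. Kaminski, and J.-P. Katoen, ``A new proof rule
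for almost-sure termination,'' \emph{Proc. ACM Program. Lang.}, vol.~2,
no.~POPL, Art.~33, 2018. Version with appendices: arXiv:1711.03588.

\bibitem{kenyon}
A.~Kenyon-Roberts and C.-H.~L. Ong, ``Supermartingales, ranking functions and
probabilistic lambda calculus,'' in \emph{Proc. LICS}, 2021.
arXiv:2102.11164.

\bibitem{majumdar}
R.~Majumdar and V.~R. Sathiyanarayana, ``Sound and complete proof rules for
probabilistic termination,'' \emph{Proc. ACM Program. Lang.}, vol.~9,
no.~POPL, 2025. arXiv:2404.19724.

\bibitem{mertens}
J.-F. Mertens, E.~Samuel-Cahn, and S.~Zamir, ``Necessary and sufficient
conditions for recurrence and transience of Markov chains, in terms of
inequalities,'' \emph{J. Appl. Probab.}, vol.~15, pp.~848--851, 1978.

\bibitem{labbadi}
M.~Labbadi, R.~Majumdar, V.~R. Sathiyanarayana, and S.~Soudjani, ``Formal
reasoning about performance models,'' arXiv:2609.37728, 2026.

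\bibitem{kura}
S.~Kura and H.~Unno, ``A hierarchy of supermartingales for $\omega$-regular
verification,'' \emph{Proc. ACM Program. Lang.}, vol.~10, no.~PLDI, Art.~179,
2026.

\bibitem{abate}
A.~Abate, M.~Giacobbe, S.~Ichtchenko, and D.~Roy, ``Complete $\omega$-regular
supermartingale certificates,'' in \emph{Proc. LICS}, 2026.
arXiv:2605.21134.

\bibitem{kordabad}
A.~Bahari Kordabad, R.~Majumdar, and S.~Soudjani, ``Almost sure reachability
in continuous-time stochastic systems,'' arXiv:2605.03595, 2026.

\bibitem{source}
A.~Bahari Kordabad, R.~Majumdar, M.~H. Mamduhi, and S.~Soudjani, ``Complete
certificates for temporal specifications on stochastic differential
equations,'' arXiv:2611.41713, 2026.

\bibitem{meyn}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability},
2nd~ed. Cambridge Univ. Press, 2009.

\bibitem{douc}
R.~Douc, G.~Fort, E.~Moulines, and P.~Soulier, ``Practical drift conditions
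for subgeometric rates of convergence,'' \emph{Ann. Appl. Probab.}, vol.~14,
pp.~1353--1377, 2004.

\bibitem{subbaraman}
A.~Subbaraman and A.~R. Teel, ``A converse Lyapunov theorem for strong global
recurrence,'' \emph{Automatica}, vol.~49, pp.~2963--2974, 2013.

\bibitem{karatzas}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus},
2nd~ed. Springer, 1991.

\bibitem{klebaner}
F.~C. Klebaner, \emph{Introduction to Stochastic Calculus with Applications}.
Imperial College Press, 1998.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge Univ.
Press, 2019.

\bibitem{vardi}
M.~Y. Vardi and P.~Wolper, ``An automata-theoretic approach to automatic
program verification,'' in \emph{Proc. LICS}, 1986, pp.~332--344.

\bibitem{piterman}
N.~Piterman, ``From nondeterministic B\"uchi and Streett automata to
deterministic parity automata,'' \emph{Log. Methods Comput. Sci.}, vol.~3,
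no.~3, 2007.

\end{thebibliography}

\end{document}
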